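# A short proof of subgradient approximation by smoothing for composite max integrands

Claude

*Autonomous unpublished manuscript*

**Abstract** Burke, Chen and Sun proved that, when a composite max integrand is smoothed with a symmetric density, the gradients of the smoothed expectation at a fixed point converge to a Clarke subgradient of the expectation, even without Clarke regularity. We derive this theorem and its error bound from one identity for piecewise linear functions, the smooth chain rule and dominated convergence. We keep their bounds on the derivatives of the data and their Lipschitz condition on the outer gradient. Their full rank condition and their Lipschitz conditions on the inner Jacobians are not needed. With full rank, and with regularity of almost every integrand or of almost every negated integrand, the same computation strengthens their gradient sub-consistency theorem to an equality.

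**Keywords** Stochastic optimization · Clarke subgradient · Smoothing · Central differences

**Mathematics Subject Classification** 90C15 · 49J52

## 1 Introduction

Let $(\Xi,\mathcal M,\rho)$ be a probability space and let $U\subseteq\mathbb R^n$ be open. We study objective functions of the form

$$F(x):=\mathbb E[f(\xi,x)],\qquad x\in U, \tag{1}$$

where $f(\xi,\cdot)$ is locally Lipschitz but may be neither smooth nor convex. Stationarity for such objectives is expressed through the Clarke subdifferential [7]. For a function $h$ that is Lipschitz near $\bar x$, it is defined by

$$h^\circ(\bar x;v):=\limsup_{x\to\bar x,\ t\downarrow0}\frac{h(x+tv)-h(x)}{t},\qquad \partial h(\bar x):=\{z\mid \langle z,v\rangle\le h^\circ(\bar x;v)\ \ \forall v\}. \tag{2}$$

When $F$ is finite and the Lipschitz constants are integrable, one has [7, Theorem 2.7.2]

$$\partial F(\bar x)\subseteq \mathbb E[\partial_x f(\xi,\bar x)]. \tag{3}$$

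The inclusion can be strict for non-regular integrands, so an average of subgradients of $f$ need not be a subgradient of $F$. General convergence results for smoothed stochastic programs, such as that of Xu and Zhang [12], concern the larger set in (3).

Burke, Chen and Sun [2] reached the smaller set for *composite max* (CM) integrands, whose nonsmoothness comes from one layer of convex piecewise linear functions of one variable. They smooth this layer by convolution with a symmetric density, following [4–6]. Their main result [2, Theorem 8] assumes derivative bounds, Lipschitz conditions and a full rank condition. It states that the gradients of the smoothed expectation at $\bar x$ converge to an explicit element of $\partial F(\bar x)$, and it gives an error bound for the integrand. This does not follow from results on mollifying $F$ itself (see, e.g., [10, Sect. 4.2]), since the convolution takes place inside a composition.

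The proof in [2] is the only one we know. It uses a scalar estimate proved in five cases, the exact subdifferential chain rule of [4], and convex-composite calculus to evaluate two shifted one-sided limits [2, Theorem 4 and Lemmas 2, 7, 8, 10]. The rank condition enters through the chain rule.

The contribution of this paper is a proof without these ingredients. Near any point, the increment of a piecewise linear function of one variable is a linear term plus an even term. Symmetric smoothing removes the even term from the derivative at that point, and a central difference removes it too. The limit of the smoothed gradients is therefore a limit of central difference quotients of $F$. These are among the quotients in (2), so the limit is a Clarke subgradient. No subdifferential has to be computed, which is why the rank condition disappears.

The role of symmetry was already seen in [2, (48)], where the limiting gradient is written as the mean of the two one-sided limits. Our central difference is a condensed form of that observation. Writing kinks through absolute values is a standard device, used systematically by Griewank [8]. Khan and Yuan [9] showed that limits of coordinate central differences give a Clarke subgradient of any locally Lipschitz, directionally differentiable function of two variables, and that this fails for three variables. For CM integrands the limit is linear in the direction, so the dimension plays no role.

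Section 2 gives the setting and the one lemma we need. Section 3 proves the main theorem. Section 4 reuses the computation to recover the second principal result of that paper [2, Theorem 7], with equality in place of inclusion. The Appendix collects the background for Sect. 4. No result of [2] or [4] is used in the proofs.

## 2 CM integrands and their smoothing functions

Vectors carry the Euclidean norm and matrices the operator norm. Fix a probability density $\beta$ on $\mathbb R$ with $\beta(-\tau)=\beta(\tau)$ and $\omega:=\int|\tau|\beta(\tau)\,d\tau<\infty$. Let $\phi$ be its distribution function, with $\phi(-\infty):=0$, and put $\theta:=2\phi-1$. Then $\theta$ is continuous, $|\theta|\le1$, $\theta(0)=0$ and $\theta(\pm\infty)=\pm1$.

### 2.1 Piecewise linear functions

Let $p:\mathbb R\to\mathbb R$ be convex and piecewise linear, with finitely many kinks and with slopes in $[-\kappa_C,\kappa_C]$. In terms of its one-sided derivatives, set

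$$\eta(t):=\tfrac12\big(p'_+(t)+p'_-(t)\big),\qquad \delta(t):=\tfrac12\big(p'_+(t)-p'_-(t)\big).$$

Let $\gamma(t)\in(0,\infty]$ be the distance from $t$ to the nearest kink other than $t$, with $\gamma(t)=\infty$ if there is none. Then

$$p(t+s)=p(t)+\eta(t)s+\delta(t)|s|\qquad\text{for } |s|<\gamma(t). \tag{4}$$

For $\mu>0$ define $\tilde p(t,\mu):=\int p(t-\mu\tau)\beta(\tau)\,d\tau$. A prime on $\tilde p$ denotes the derivative in $t$.

**Lemma 1** (Smoothing a kink) *The function $\tilde p(\cdot,\mu)$ is continuously differentiable, with $|\tilde p'|\le\kappa_C$ and $|\tilde p(\cdot,\mu)-p|\le\kappa_C\omega\mu$. For all $t,s\in\mathbb R$,*

$$\big|\tilde p'(t+s,\mu)-\eta(t)-\delta(t)\theta(s/\mu)\big|\le 2\kappa_C\,\phi\Big(\frac{|s|-\gamma(t)}{\mu}\Big). \tag{5}$$

*Proof* Since $p$ is $\kappa_C$-Lipschitz, $|\tilde p(\cdot,\mu)-p|\le\kappa_C\omega\mu$. Dominated convergence shows that $\tilde p'(t,\mu)=\int p'(t-\mu\tau)\beta(\tau)\,d\tau$ and that this is continuous in $t$. In particular $|\tilde p'|\le\kappa_C$. By (4) and the monotonicity of the slopes,

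$$-2\kappa_C\mathbf 1_{\{\sigma\le-\gamma(t)\}}\ \le\ p'(t+\sigma)-\eta(t)-\delta(t)\operatorname{sgn}\sigma\ \le\ 2\kappa_C\mathbf 1_{\{\sigma\ge\gamma(t)\}}$$

for all but finitely many $\sigma$. Put $\sigma=s-\mu\tau$ and integrate against $\beta(\tau)\,d\tau$. The sign integrates to $\theta(s/\mu)$. The left and right indicators integrate to $\phi((-s-\gamma(t))/\mu)$ and $\phi((s-\gamma(t))/\mu)$. This gives (5). ∎

### 2.2 CM integrands

**Definition 1** (*CM integrands and their smoothing*, after [2]) Let $c,g:\Xi\times U\to\mathbb R^m$ be measurable in $\xi$ and continuously differentiable in $x$, and let $q:\mathbb R^m\to\mathbb R$ be continuously differentiable. Let $p_1,\dots,p_m$ be as in Sect. 2.1, with a common $\kappa_C$ and associated functions $\eta_i,\delta_i,\gamma_i,\tilde p_i$. The CM integrand $f$ and its smoothing function $\tilde f$ are

$$\begin{aligned} f(\xi,x)&:=q(y(\xi,x)), & y_i(\xi,x)&:=c_i(\xi,x)+p_i(g_i(\xi,x)),\\ \tilde f(\xi,x,\mu)&:=q(\tilde y(\xi,x,\mu)), & \tilde y_i(\xi,x,\mu)&:=c_i(\xi,x)+\tilde p_i(g_i(\xi,x),\mu). \end{aligned} \tag{6}$$

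We write $\widetilde F(x,\mu):=\mathbb E[\tilde f(\xi,x,\mu)]$ and fix $\bar x\in U$.

**Assumption 1** The function $f(\cdot,\bar x)$ is integrable, and there is an open ball $B\subseteq U$ centered at $\bar x$ such that

(i) $\|\nabla_xc\|\le\kappa_c$ and $\|\nabla_xg\|\le\kappa_g$ on $\Xi\times B$;

(ii) $\nabla q$ is bounded by $\kappa_q$ and is $\bar\kappa_q$-Lipschitz on a convex set (for instance $\mathbb R^m$) containing all values of $y$ and $\tilde y$ with $x\in B$.

Integrability only says that $F(\bar x)$ is defined and finite. Conditions (i) and (ii) are (37) and the first line of (36) in [2], so they are among the hypotheses of [2, Theorems 7 and 8].

We record what the assumption gives directly. Put $M:=\kappa_c+\kappa_C\kappa_g$. By the chain rule and Lemma 1,

$$\nabla_x\tilde f=\big(\nabla_xc+\operatorname{diag}(\tilde p_i'(g_i,\mu))\nabla_xg\big)^T\nabla q(\tilde y), \tag{7}$$

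$$\|\tilde y-y\|\le\sqrt m\,\kappa_C\,\omega\mu. \tag{8}$$

Thus $\|\nabla_x\tilde f\|\le\kappa_qM$ and $|\tilde f-f|\le\kappa_q\sqrt m\,\kappa_C\omega\mu$ on $\Xi\times B$. Hence $\tilde f(\xi,\cdot,\mu)$ and its limit $f(\xi,\cdot)$ are $\kappa_qM$-Lipschitz on $B$. It follows that $F$ and $\widetilde F(\cdot,\mu)$ are finite and Lipschitz on $B$, and that $\widetilde F(\cdot,\mu)\to F$ there as $\mu\downarrow0$. The functions of $\xi$ integrated below are measurable, because Jacobians are limits of difference quotients and $\eta_i,\delta_i$ are Borel.

## 3 Subgradient approximation for non-regular integrands

Define

$$J(\xi):=\nabla_xc(\xi,\bar x)+\operatorname{diag}\big(\eta_i(g_i(\xi,\bar x))\big)\nabla_xg(\xi,\bar x),\qquad u(\xi):=J(\xi)^T\nabla q(y(\xi,\bar x)). \tag{9}$$

The vector $u(\xi)$ is the one in [2, (45)].

**Theorem 1** (Subgradient approximation) *Let $f$ and $\tilde f$ be as in Definition 1, and let Assumption 1 hold.*

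(a) *For all $\xi\in\Xi$ and $\mu>0$,*

$$\|\nabla_x\tilde f(\xi,\bar x,\mu)-u(\xi)\|\le \sqrt m\,\omega\bar\kappa_q\kappa_CM\,\mu+2\kappa_q\kappa_g\kappa_C\max_i\phi\Big(-\frac{\gamma_i(g_i(\xi,\bar x))}{\mu}\Big). \tag{10}$$

(b) *The function $\widetilde F(\cdot,\mu)$ is continuously differentiable on $B$, with $\nabla_x\widetilde F(x,\mu)=\mathbb E[\nabla_x\tilde f(\xi,x,\mu)]$. As $\mu\downarrow0$, $\nabla_x\tilde f(\xi,\bar x,\mu)\to u(\xi)$ for every $\xi$, and $\nabla_x\widetilde F(\bar x,\mu)\to\mathbb E[u]$.*

(c) *We have $u(\xi)\in\partial_xf(\xi,\bar x)$ for every $\xi$, and $\mathbb E[u]\in\partial F(\bar x)$.*

*In particular, the right side of* (10) *bounds the distance from $\nabla_x\tilde f(\xi,\bar x,\mu)$ to $\partial_xf(\xi,\bar x)$.*

*Proof* (a) Evaluate everything at $(\xi,\bar x)$, and let $\tilde J$ be the matrix in parentheses in (7). Then

$$\nabla_x\tilde f-u=J^T\big(\nabla q(\tilde y)-\nabla q(y)\big)+(\tilde J-J)^T\nabla q(\tilde y).$$

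For the first term use $\|J\|\le M$ and (8). For the second, (5) with $s=0$ gives $\|\tilde J-J\|\le2\kappa_C\kappa_g\max_i\phi(-\gamma_i(g_i)/\mu)$. With Assumption 1(ii), these bounds yield (10).

(b) The gradient (7) is continuous in $x$ and bounded by $\kappa_qM$, so we may differentiate under the expectation, and the result is continuous. Since $\gamma_i>0$, the right side of (10) tends to $0$ for each $\xi$. Dominated convergence gives the last limit.

(c) Put

$$b_i(\xi):=\nabla_xg_i(\xi,\bar x),\qquad \lambda_i(\xi):=\delta_i(g_i(\xi,\bar x))\,[\nabla q(y(\xi,\bar x))]_i .$$

Fix $v\in\mathbb R^n$ and let $t\downarrow0$. Inserting $g_i(\xi,\bar x+tv)=g_i(\xi,\bar x)+t\langle b_i,v\rangle+o(t)$ into (4) gives

$$y_i(\xi,\bar x+tv)=y_i(\xi,\bar x)+t\big((Jv)_i+\delta_i(g_i(\xi,\bar x))\,|\langle b_i,v\rangle|\big)+o(t).$$

Since $q$ is differentiable, the one-sided directional derivative of $f(\xi,\cdot)$ at $\bar x$ is

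$$f'(\xi,\bar x;v)=\langle u(\xi),v\rangle+\sum_{i=1}^m\lambda_i(\xi)\,|\langle b_i(\xi),v\rangle|. \tag{11}$$

The sum is even in $v$, so it cancels in a central difference. This proves the first limit below, and the second follows by dominated convergence, the quotients being bounded by $\kappa_qM\|v\|$:

$$\frac{f(\xi,\bar x+tv)-f(\xi,\bar x-tv)}{2t}\to\langle u(\xi),v\rangle,\qquad \frac{F(\bar x+tv)-F(\bar x-tv)}{2t}\to\langle\mathbb E[u],v\rangle. \tag{12}$$

Both are quotients of the kind in (2), with base point $\bar x-tv$ and step $2t$. Hence $\langle u(\xi),v\rangle\le f^\circ(\xi,\bar x;v)$ and $\langle\mathbb E[u],v\rangle\le F^\circ(\bar x;v)$ for all $v$, which is (c). ∎

**Remark 1** Theorem 1 contains every conclusion of [2, Theorem 8]. The bound [2, (50)] has the form (10), with $\kappa_c+\sqrt m\,\kappa_C\kappa_g$ in place of $M$ and $\sqrt m(\bar r+1)$ in place of $2$. Here $\bar r\ge1$ is the largest number of linear pieces of any $p_i$. Neither constant in (10) is larger.

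**Remark 2** By (12), the limit $\mathbb E[u]$ is determined by $F$ alone. It depends neither on $\beta$ nor on the representation (6), and it equals $\nabla F(\bar x)$ whenever that gradient exists.

## 4 Gradient consistency of CM integrands

The proof of the main theorem is complete. We now let $x$ vary with $\mu$, keeping Assumption 1 and the notation $u,b_i,\lambda_i$.

### 4.1 Moving base points

Apply (5) with $t=g_i(\xi,\bar x)$ and $s=g_i(\xi,x)-g_i(\xi,\bar x)$. For fixed $\xi$, its right side tends to $0$ as $x\to\bar x$ and $\mu\downarrow0$. In (7), the factors $\nabla_xc$, $\nabla_xg$ and $\nabla q(\tilde y)$ converge to their counterparts in (9). Therefore

$$\nabla_x\tilde f(\xi,x,\mu)=u(\xi)+\sum_{i=1}^m\theta\Big(\frac{g_i(\xi,x)-g_i(\xi,\bar x)}{\mu}\Big)\lambda_i(\xi)b_i(\xi)+r(\xi,x,\mu), \tag{13}$$

where $r\to0$ for each $\xi$. Every other term in (13) is uniformly bounded for $x\in B$, so also $\mathbb E[r]\to0$.

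**Corollary 1** *Under Assumption 1, if $\mu_k\downarrow0$ and $\|x^k-\bar x\|/\mu_k\to0$, then $\nabla_x\widetilde F(x^k,\mu_k)\to\mathbb E[u]\in\partial F(\bar x)$.*

*Proof* The arguments of $\theta$ in (13) are at most $\kappa_g\|x^k-\bar x\|/\mu_k$ in absolute value. Take expectations and use the continuity of $\theta$ at $0$. ∎

This includes the limit statement [2, (54)], read with $\mu$ of exact order $\|x-\bar x\|^a$ for some $a\in(0,1)$. The next example shows that the condition $\|x-\bar x\|=o(\mu)$ cannot be weakened to $O(\mu)$.

**Example 1** Let $m=n=1$, $q=\sin$, $p_1=|\cdot|$ and $\bar x=0$, with $\xi$ uniform on $[0,3]$. Take $(c,g)=(0,2x)$ for $\xi\le1$ and $(c,g)=(\pi,x)$ otherwise. Then $F(x)=\frac13\sin(2|x|)-\frac23\sin|x|$ is continuously differentiable and $\partial F(0)=\{0\}$. By (13),

$$\lim_{\mu\downarrow0}\nabla_x\widetilde F(\mu w,\mu)=\tfrac23\big(\theta(2w)-\theta(w)\big).$$

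This is nonzero for some $w>0$. Otherwise $\theta(w)=\lim_k\theta(2^{-k}w)=0$ for all $w>0$, contradicting $\theta(\infty)=1$.

### 4.2 Regular integrands

Full rank and regularity remove the restriction linking $x$ and $\mu$. Write

$$D:=\operatorname*{Limsup}_{x\to\bar x,\ \mu\downarrow0}\nabla_x\widetilde F(x,\mu),\qquad G(\xi):=\operatorname*{Limsup}_{x\to\bar x,\ \mu\downarrow0}\nabla_x\tilde f(\xi,x,\mu).$$

**Theorem 2** (Gradient consistency) *Let Assumption 1 hold and fix $\epsilon\in\{1,-1\}$. Suppose that, for a.e. $\xi$, $\operatorname{rank}\nabla_xg(\xi,\bar x)=m$ and $\epsilon f(\xi,\cdot)$ is Clarke regular at $\bar x$. Then*

$$\operatorname{co}D=\partial F(\bar x)=\mathbb E[G]. \tag{14}$$

*Proof* Let

$$K:=\Big\{\mathbb E\Big[u+\sum_i\alpha_i\lambda_ib_i\Big]\ \Big|\ \alpha:\Xi\to[-1,1]^m\text{ measurable}\Big\}.$$

The admissible $\alpha$ form a weakly compact convex subset of $L^2(\rho;\mathbb R^m)$, and $K$ is its image under a continuous affine map. Thus $K$ is compact and convex. We prove

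$$\partial F(\bar x)\subseteq\operatorname{co}D\subseteq K\subseteq\mathbb E[G]\subseteq\partial F(\bar x).$$

*First inclusion.* This is a known property of smoothing functions (see [3] and [11, Corollary 8.47]), and we include the argument. The gradients of $\widetilde F$ are bounded, so $D$ is nonempty and compact. Fix $v$ and $a>\max_{d\in D}\langle d,v\rangle$. Then $\langle\nabla_x\widetilde F(x,\mu),v\rangle\le a$ for all $(x,\mu)$ near $(\bar x,0)$. Integrating along a segment and letting $\mu\downarrow0$ gives $F(x+tv)-F(x)\le at$ for $x$ near $\bar x$ and small $t>0$. Hence $F^\circ(\bar x;v)\le\max_{d\in D}\langle d,v\rangle$, and separation gives the inclusion.

*Second inclusion.* Taking expectations in (13) shows that $\nabla_x\widetilde F(x,\mu)\in K+\mathbb E[r]$. Now use $\mathbb E[r]\to0$ and the fact that $K$ is closed and convex.

*Third inclusion.* Fix $\xi$ for which the $b_i$ are linearly independent, and let $\alpha\in(-1,1)^m$. There is a $v$ with $\theta(\langle b_i,v\rangle)=\alpha_i$ for all $i$. Along $x=\bar x+\mu v$, (13) gives $u+\sum_i\alpha_i\lambda_ib_i\in G(\xi)$. Since $G(\xi)$ is closed, this holds for all $\alpha\in[-1,1]^m$. So every function integrated in the definition of $K$ is a selection of $G$.

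*Fourth inclusion.* For a.e. $\xi$, regularity makes $\epsilon f'(\xi,\bar x;\cdot)$ sublinear. By (11),

$$0\le\epsilon f'(\xi,\bar x;v)+\epsilon f'(\xi,\bar x;-v)=2\sum_j\epsilon\lambda_j|\langle b_j,v\rangle|\qquad\text{for all }v.$$

Choosing $v$ with $\langle b_i,v\rangle=1$ and $\langle b_j,v\rangle=0$ for $j\ne i$ shows that $\epsilon\lambda_i=|\lambda_i|$. By (13) and (11), every $z\in G(\xi)$ therefore satisfies

$$\langle z,v\rangle\le\langle u,v\rangle+\sum_i|\lambda_i|\,|\langle b_i,v\rangle|=\epsilon f'(\xi,\bar x;\epsilon v)\qquad\text{for all }v.$$

For an integrable selection $z(\cdot)$ of $G$, dominated convergence now gives

$$\langle\mathbb E[z],v\rangle\le\epsilon F'(\bar x;\epsilon v)\le F^\circ(\bar x;v).$$

The last inequality is (2) with base point $\bar x$ if $\epsilon=1$, and with base point $\bar x-tv$ if $\epsilon=-1$. Hence $\mathbb E[z]\in\partial F(\bar x)$. ∎

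**Remark 3** Since the sets in (14) are convex, we obtain $\operatorname{co}D\subseteq\partial F(\bar x)=\operatorname{co}\mathbb E[G]$, the conclusion of [2, Theorem 7]. Hypothesis (40) of [2] is not used. Example 1 shows that the sign $\epsilon$ cannot be allowed to depend on $\xi$.

## 5 Conclusion

Under Assumption 1, symmetric smoothing of a CM integrand and central differencing of its expectation produce the same vector. The definition of the Clarke subdifferential then gives the subgradient approximation theorem of Burke, Chen and Sun, with no rank or regularity hypothesis. The limit is unchanged when the base point moves by $o(\mu)$. For unrestricted base points, full rank and regularity with a fixed sign give gradient consistency.

## 6 Appendix: Background

A function $h$ that is Lipschitz near $\bar x$ is *Clarke regular* at $\bar x$ if the one-sided directional derivative $h'(\bar x;v)$ exists and equals $h^\circ(\bar x;v)$ for every $v$. The function $h^\circ(\bar x;\cdot)$ is always sublinear [7, Proposition 2.1.1].

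For a vector-valued map $S$, the *outer limit* $\operatorname{Limsup}_{x\to\bar x,\,\mu\downarrow0}S(x,\mu)$ is the set of all limits of sequences $S(x^k,\mu_k)$ with $x^k\to\bar x$ and $\mu_k\downarrow0$. It is closed. The convex hull of a set $D$ is written $\operatorname{co}D$, and it is compact when $D\subseteq\mathbb R^n$ is compact.

The *Aumann expectation* [1] of a set-valued map $G$ is the set $\mathbb E[G]$ of all $\mathbb E[z]$, where $z$ is integrable and $z(\xi)\in G(\xi)$ for a.e. $\xi$. The proof of Theorem 2 also uses the standard fact that a closed, bounded, convex subset of a Hilbert space is weakly compact.
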